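\documentclass[a4paper,12pt]{amsart}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,enumerate,tikz}
\usetikzlibrary{arrows.meta,shapes}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\ch}{\operatorname{ch}}
\newcommand{\one}{\mathbf{1}}

\title[]{A complete criterion for separable effects when post-treatment events have several unrecorded causes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Death, dropout and nonadherence can each come about in several ways, and a trial often records that the event occurred but not why. Piccininni and Stensrud showed, for two causal graphs, that independence between these mechanisms identifies conditional separable effects despite unmeasured confounding of the event and the outcome. We give a necessary and sufficient condition for an arbitrary graph, with any number of mechanisms, time-varying covariates and unmeasured variables. When the condition holds, data on survivors suffice. When it fails, even recording the cause of every event does not restore identification. We also remove the assumption that only one treatment component affects the event. The joint distribution of event and outcome under a modified treatment is then identified exactly when a second graphical condition holds as well. This equivalence covers every graph if the event is assessed once, and it covers interim visits if every cause remains active to the end of follow-up. Both conditions can be checked in polynomial time and give explicit formulas. We illustrate them with an adherence trial and a vaccine trial.
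\end{abstract}

\maketitle

\section{Introduction}

Outcomes in randomized trials are often defined, or relevant, only for participants who remain alive or remain on treatment. Randomization does not protect a comparison restricted to these participants, because treatment and unmeasured causes of the outcome may both determine who is left \cite{hernan}. Separable effects address the problem by asking about a modified treatment in which one of two components has been changed \cite{rr,generalized,conditional,zhao}. They are usually identified by adjusting for the common causes of the event and the outcome \cite{conditional}, or by using proxies for them \cite{park}.

Piccininni and Stensrud \cite{ps} found another route. Suppose that one component causes the event through a mechanism that is independent of the unmeasured causes of the outcome, and that the other component does not affect the event. Their main result, Proposition 1, states that the conditional separable effects then equal the crude contrast among survivors. Their Proposition 3 admits a measured covariate that is free of unmeasured confounding. Each result gives a sufficient condition in a fixed graph. As the authors point out, the restriction on the second component rules out a vaccine trial with long follow-up.

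General graphical theory does not say how far this idea reaches. The recanting district criterion of Shpitser \cite{shpitser} and its conditional version \cite{malinsky} are complete for graphs whose vertices are recorded. If the event is drawn as one vertex, they cannot use the independence of its mechanisms, and they reject the model of \cite{ps}. If each mechanism is drawn as a vertex, they require the cause of the event, which is often unavailable \cite{craiu}. Related structure has been studied through context-specific independence \cite{tikka}, functional dependence \cite{chen} and sufficient causes \cite{goncalves}. To our knowledge, none of these works gives a necessary and sufficient condition for the present problem.

Here we give such conditions. The first is Shpitser's condition, applied to a graph that contains the unrecorded mechanisms. We show that it characterizes the identification of conditional separable effects, and we recover both results of \cite{ps} as special cases (Proposition \ref{prop:cse}). When both components affect the event, this condition is no longer enough. Our main result (Proposition \ref{prop:main}) supplies the missing one, in terms of a set of vertices that we call the core. The positive results use the factorization of Tian and Pearl \cite{tian}. Necessity of the first condition adapts the parity constructions of \cite{sp,shpitser}. Necessity of the second requires a different construction, in which survival fixes the sum of certain unobserved errors.

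\section{Setup and notation}

A trial randomizes participants to $A=0$ or $A=1$, each with positive probability. Treatment has two binary components, $A_D$ and $A_Y$. The causal structure is a finite directed acyclic graph (DAG) $\cG$ in which $A_D$ and $A_Y$ have no parents. Its other vertices form three sets:
\begin{itemize}
\item measured variables $V$, including a numerical outcome $Y$ that has no children;
\item unrecorded binary \emph{mechanisms} $M$, each indicating one way in which the post-treatment event can occur;
\item other unmeasured variables $U$, which may have parents.
\end{itemize}
The event indicator $D$ equals $1$ when at least one mechanism equals $1$. We call participants with $D=0$ survivors, whatever the event is. All variables are discrete, with finite or countably infinite ranges.

To describe what is recorded, list $W=V\cup M$ with ancestors before descendants, in the form
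\begin{equation}\label{eq:order}
M_1,\ L_1,\ M_2,\ L_2,\ \dots,\ M_T,\ L_T,\ (M_{T+1}\cup R).
\end{equation}
Here $T\ge0$, the set $L=\{L_1,\dots,L_T\}$ contains the baseline and interim measurements, and $R=V\setminus L$ contains $Y$. The sets $M_1,\dots,M_{T+1}$ partition $M$, and any of them except the last may be empty. Within the final group, mechanisms and measured variables may alternate. Let $D_t$ indicate that a mechanism in $M_1\cup\dots\cup M_t$ equals $1$, so that $D_{T+1}=D$. The trial records $A$ and $D_1,\dots,D_{T+1}$. It records $L_t$ when $D_t=0$, and $R$ when $D=0$. We write $W_t$ for the part of \eqref{eq:order} ending at $L_t$, with $W_0=\emptyset$ and $W_{T+1}=W$.

We say that the event is \emph{assessed once} if $M=M_{T+1}$. Then $L$ is recorded for everybody and $R$ for survivors. This is the design considered in \cite{ps}.

We abbreviate the potential outcome $X^{a_D=a',a_Y=a}$ of a variable $X$ to $X^{a',a}$, and adopt the usual assumptions for separable effects \cite{rr,conditional,ps}.

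\begin{assumption}\label{ass:model}
A trial randomizing $A_D$ and $A_Y$ independently follows a Finest Fully Randomized Causally Interpreted Structured Tree Graph (FFRCISTG) model for $\cG$.
\end{assumption}

\begin{assumption}\label{ass:decomp}
Assigning $A=a$ gives every variable $X$ the value $X^{a,a}$.
\end{assumption}

The positive results use these assumptions only through the g-formula \cite{swig}. Each $z\in W\cup U$ has a conditional probability mass function $k_z$ given its parents in $\cG$. The product of the $k_z$, evaluated at $(A_D,A_Y)=(a',a)$, is the joint distribution under that intervention. Arm $a$ of the trial has the distribution for $(a,a)$.

A quantity is \emph{identified} if it takes the same value in any two models that satisfy the stated assumptions and give the same distribution of the recorded data. We place no bound on the ranges of the variables in $V\cup U$.

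\section{Independent mechanisms}\label{sec:mech}

In the surgery trial of \cite{ps}, a participant can die from a reaction to the anesthetic, or from causes related to unmeasured health. A survivor has avoided both. Thus the mechanisms are known to be zero in survivors, although they are never recorded. Their outgoing arrows carry no variation among survivors, and what matters is which unmeasured causes they share with other variables.

We express this in a mixed graph $G$ on $W\cup\{A_D,A_Y\}$. Call a directed path in $\cG$ \emph{hidden} if all its interior vertices, if any, lie in $U$.
\begin{itemize}
\item For $x\in V\cup\{A_D,A_Y\}$ and $w\in W$, draw $x\to w$ if there is a hidden path from $x$ to $w$.
\item For distinct $w,w'\in W$, draw $w\leftrightarrow w'$ if some $u\in U$ has hidden paths to both.
\end{itemize}
This is the latent projection of $\cG$ with the arrows out of mechanisms erased. Parents and children refer to $G$ unless we say otherwise. A parent of a set is a parent of one of its members. The \emph{districts} of $C\subseteq W$ are its connected components under the bidirected edges with both ends in $C$. Mechanisms in different districts of $W$ are independent in the sense that they share no unmeasured cause, except through other variables in $W$.

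Let $H$ consist of $Y$, the mechanisms, and the measured variables with a directed path to $Y$ or to a mechanism. For $C\subseteq W$, define
\begin{equation}\label{eq:Q}
Q[C](v;a',a)=\sum_{u}\ \prod_{z\in C\cup U}k_z ,
\end{equation}
where each factor is evaluated at $V=v$, $U=u$, $(A_D,A_Y)=(a',a)$ and all mechanisms equal to $0$. The next lemma is the factorization of \cite{tian} in our setting. Part (ii) generalizes the multiplicative survival model used in \cite{hernan,ps}.

\begin{lemma}\label{lem:Q}
Under Assumptions \ref{ass:model} and \ref{ass:decomp}, the following hold for $C\subseteq W$.
\begin{enumerate}[(i)]
\item $Q[C]$ depends on $(v,a',a)$ only through the members and parents of $C$.
\item If $C$ is the disjoint union of $C'$ and $C''$, with no bidirected edge between them, then $Q[C]=Q[C']\,Q[C'']$.
\item If $x\in C$ is measured and has no child in $C$, then $\sum_{v_x}Q[C]=Q[C\setminus\{x\}]$.
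\item If $C$ contains all its $\cG$-ancestors in $W$, then $Q[C](v;a',a)$ is the probability, under the intervention $(a',a)$, that the measured variables in $C$ agree with $v$ and the mechanisms in $C$ are $0$.
\end{enumerate}
\end{lemma}

The trial reveals certain products of district factors. It need not reveal the factors themselves, because it does not attribute events to mechanisms. However, two kinds of \emph{deletion} from a set $C$ can be carried out with the recorded data:
\begin{enumerate}[(D1)]
\item delete a measured variable that has no child in $C$;
\item delete a district of $C$ that is contained in $L$.
\end{enumerate}
These are restricted forms of the operations in \cite{tian,nested}. Neither removes a mechanism.

Call $C$ \emph{irreducible} if it admits no deletion. The set $M$ is irreducible. A union of irreducible sets is irreducible, since each of its measured variables keeps a child and each of its districts contains a district of one of the sets.

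\begin{definition}
The \emph{core} $K$ is the largest irreducible subset of $W$.
\end{definition}

The core contains $M$. Following children within $K$ shows that each of its measured variables is an ancestor of a mechanism. Since deletions involve division, we impose positivity.

\begin{assumption}\label{ass:pos}
$\Pr(D=0,V=v\mid A=a)>0$ for all $v$ and $a$.
\end{assumption}

Write $q_t^a[C]=Q[C\cap W_t](\,\cdot\,;a,a)$ for $1\le t\le T+1$, and $q^a[C]=q^a_{T+1}[C]$.

\begin{lemma}\label{lem:reduce}
Every maximal sequence of deletions from $W$ ends at $K$, and some such sequence passes through $H$. Under Assumptions \ref{ass:model}--\ref{ass:pos}, the functions $q_t^a[C]$ are positive and identified for every set $C$ in the sequence. They are computed from
\begin{align*}
q_t^a[W]&=\Pr(D_t=0,L_1=l_1,\dots,L_t=l_t\mid A=a)\qquad(t\le T),\\
q^a[W]&=\Pr(D=0,V=v\mid A=a)
\end{align*}
as follows. Deleting $x$ by \textup{(D1)} sums $q_t^a[C]$ over $v_x$ if $x\in W_t$, and leaves it unchanged otherwise. Deleting $S$ by \textup{(D2)} gives
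\begin{equation}\label{eq:divide}
q_t^a[C\setminus S]=q_t^a[C]\prod_{s:\,L_s\in S\cap W_t}\frac{\sum_{l_s}q_s^a[C]}{q_s^a[C]} .
\end{equation}
\end{lemma}

Appendix \ref{app:pos} contains the proofs of both lemmas.

With interim visits, the time of an event may disclose its cause. This happens, for example, if side effects can occur only in the first interval and all other causes only in the second. For one of our converse statements we exclude such designs, by requiring each cause to remain active in the last interval.

\begin{assumption}\label{ass:persist}
For each mechanism $m\notin M_{T+1}$ there is an $m'\in M_{T+1}$ such that, in $\cG$, either $m$ and $m'$ share a parent in $U$, or every parent of $m$ outside $M$ is a parent of $m'$.
\end{assumption}

Assumption \ref{ass:persist} holds automatically when the event is assessed once. None of the identification formulas relies on it.

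\section{Causal effects}

An investigator who plans to modify a treatment will want to know both how many recipients would survive and how the survivors would fare.

\begin{definition}
$\Psi_{a',a}(y)=\Pr(D^{a',a}=0,\ Y^{a',a}=y)$.
\end{definition}

The function $\Psi_{a',a}$ determines the probability of the event and the distribution of $Y$ among survivors. It also determines the mean of any composite outcome that assigns a fixed value to the event. It does not require $Y$ to be defined when $D=1$. The trial gives $\Psi_{0,0}$ and $\Psi_{1,1}$ directly, so the question concerns $a'\ne a$.

A contrast among survivors compares the same individuals if $A_Y$ does not affect survival. The following condition is called $A_Y$ partial isolation \cite{conditional}, and it holds in the four-arm graphs of \cite{ps}.

\begin{assumption}\label{ass:iso}
There is no directed path from $A_Y$ to a mechanism.
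\end{assumption}

\begin{definition}
Under Assumption \ref{ass:iso}, and provided the expectations exist, the conditional separable effect \cite{conditional} is
\[
CSE(a')=\E(Y^{a',1}\mid D^{a_D=a'}=0)-\E(Y^{a',0}\mid D^{a_D=a'}=0).
\]
\end{definition}

\subsection{Vaccine trial example}
Following \cite{ps}, let $A_D$ be the feature of a vaccine that causes a fatal adverse reaction, and let $A_Y$ be the immunizing component. Then $\Psi_{0,1}$ describes a vaccine from which the harmful feature has been removed. Over two weeks, Assumption \ref{ass:iso} may be reasonable. Over a year it is not, because immunity prevents deaths. The distribution $\Psi_{0,1}$ is still meaningful in the longer trial, and we return to it in Section \ref{sec:vaccine}.

\section{Identification}

Our criterion has two parts:
\begin{enumerate}[(I)]
\item no district of $H$ has both $A_D$ and $A_Y$ as parents;
\item the core $K$ does not have both $A_D$ and $A_Y$ as parents.
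\end{enumerate}
Condition (II) concerns the core as a whole, so it can fail when the two components point into different districts. Checking the conditions takes at most $|W|$ deletions and the associated searches for connected components.

To state the formula, fix $(a',a)$. For $C\subseteq W$, put $\alpha(C)=a$ if $A_Y$ is a parent of $C$, and $\alpha(C)=a'$ otherwise. Choose a sequence of deletions $H=C_0\supset C_1\supset\dots\supset C_r=K$. Let $S_i$ be the district of $C_{i-1}$ that contains the vertices deleted at step $i$.

\begin{proposition}\label{prop:main}
Let $a'\neq a$, and consider the models satisfying Assumptions \ref{ass:model}--\ref{ass:pos}.
\begin{enumerate}[(a)]
\item If \textup{(I)} and \textup{(II)} hold, then $\Psi_{a',a}$ is identified by
\begin{equation}\label{eq:main}
\Psi_{a',a}(y)=\sum q^{\alpha(K)}[K]\ \prod_{i=1}^r\frac{q^{\alpha(S_i)}[C_{i-1}]}{q^{\alpha(S_i)}[C_i]},
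\end{equation}
where the sum is over the values of the measured variables in $H\setminus\{Y\}$.
\item If \textup{(I)} fails, then $\Psi_{a',a}$ is not identified, even if all of $V$ and $M$ are recorded for every participant.
\item If \textup{(II)} fails and Assumption \ref{ass:persist} holds, then for every $\gamma>0$ there are two models with the same distribution of the recorded data whose values of $\Pr(D^{a',a}=0)$ have ratio $\gamma$.
\end{enumerate}
Hence, under Assumption \ref{ass:persist}, and in particular whenever the event is assessed once, $\Psi_{a',a}$ is identified if and only if \textup{(I)} and \textup{(II)} hold.
\end{proposition}

We prove part (a) in Appendix \ref{app:pos}, and parts (b) and (c) in Appendix \ref{app:neg}.

The formula has a simple reading. Each deletion removes a factor that, by (I), responds to at most one component. We take that factor from an arm in which the component has the desired value. The core is what remains, and it must be taken whole from one arm. Part (c) shows that no other method can apportion it between the components. If all of $W$ were recorded, every district factor would be available in each arm and (I) alone would suffice \cite{tian,shpitser}. Condition (II) therefore describes what is lost through incomplete recording.

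Under Assumption \ref{ass:iso}, condition (II) always holds, because the core contains only mechanisms and their ancestors. In that case we can also weaken positivity and use survivors alone. Let $B$ be the set of measured ancestors of mechanisms. List the other measured variables in $H$, in the order \eqref{eq:order}, as $X_1,\dots,X_n=Y$, and write $\bar X_i=(X_1,\dots,X_i)$. Let $\alpha_i$ be the value of $\alpha$ at the district of $H$ containing $X_i$.

\begin{assumption}\label{ass:overlap}
$\Pr(D=0\mid A=a)>0$ for both $a$, and $(B,\bar X_{n-1})$ has the same support among the survivors of the two arms.
\end{assumption}

\begin{proposition}\label{prop:cse}
Under Assumptions \ref{ass:model}, \ref{ass:decomp}, \ref{ass:iso} and \ref{ass:overlap}, for either value of $a'$, the effect $CSE(a')$ is identified if and only if \textup{(I)} holds. If it holds, then
\begin{multline}\label{eq:cse}
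\Pr(Y^{a',a}=y\mid D^{a_D=a'}=0)=\sum_{b,\ \bar x_n:\,x_n=y}\Pr(B=b\mid D=0,A=a')\\
\times\prod_{i=1}^n\Pr(X_i=x_i\mid B=b,\bar X_{i-1}=\bar x_{i-1},D=0,A=\alpha_i),
\end{multline}
where each summand is read from left to right and is zero once a factor vanishes. If \textup{(I)} fails, then $CSE(a')$ is not identified even when all of $V$ and $M$ are recorded for every participant.
\end{proposition}

The two directions are proved in Appendices \ref{app:pos} and \ref{app:neg}. Neither uses Assumption \ref{ass:persist}. Since $Y$ has no children, a continuous outcome is covered by applying \eqref{eq:cse} to the indicators $\one\{Y\le y\}$. When $n=1$ and $A_Y$ is a parent of $Y$, we obtain
\begin{multline}\label{eq:simple}
CSE(a')=\sum_b\{\E(Y\mid B=b,D=0,A=1)-\E(Y\mid B=b,D=0,A=0)\}\\
\times\Pr(B=b\mid D=0,A=a').
\end{multline}
This has the form of the g-formula that Stensrud et al.\ \cite{conditional} derive from conditional independences in the four-arm trial.

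To recover the results of \cite{ps}, take as mechanisms their adverse event $D_A$ and their event indicator $D$. The maximum of the two is $D$, because $D_A=1$ implies $D=1$. The edges of $G$ are $A_D\to D_A$ and $D\leftrightarrow Y\leftarrow A_Y$. Condition (I) holds and $B$ is empty, so \eqref{eq:simple} is their Proposition 1. Their covariate adds a district with one vertex, and \eqref{eq:simple} becomes their Proposition 3. In both cases Assumption \ref{ass:overlap} reduces to their positivity conditions.

We can also tell which of their restrictions are needed. Their covariate may share a new unmeasured cause with $D_A$. It may instead depend on their confounder $U$, provided that $A_D$ does not affect it. In contrast, an arrow from $U$ into $D_A$, or into a covariate with parent $A_D$, destroys identification.

\section{Adherence with time-varying covariates}

Consider a version of the smoking cessation trial discussed in \cite{ps}, now with repeated visits. The component $A_D$ is the skin irritant in a nicotine patch, $A_Y$ is the delivery system, and $Y$ is abstinence. A skin score and a craving score are taken at each visit. In every interval a participant may stop treatment because of skin problems or for another reason, and the reason is not recorded.

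Suppose that $A_D$ and an unmeasured skin sensitivity $U_1$ affect every skin score and every skin-related mechanism. An independent unmeasured nicotine dependence $U_2$ affects every craving score, every other mechanism, and $Y$. Each score may affect all later scores, all later mechanisms, and $Y$. For instance, skin problems may increase craving, and craving may make skin problems harder to tolerate.

First let $A_Y$ affect only $Y$. All covariates are subject to unmeasured confounding, so the graphs of \cite{ps} do not apply. Yet $H$ has just two districts, the children of $U_1$ and the children of $U_2$ in $\cG$, and each has one component as a parent. Formula \eqref{eq:simple} identifies $CSE(a')$, with $B$ the history of both scores.

Now let $A_Y$ also affect the craving scores. Condition (I) still holds. However, the core is $H\setminus\{Y\}$, which has both components as parents, and Assumption \ref{ass:persist} holds through $U_1$ and $U_2$. By Proposition \ref{prop:main}(c), the probability of adhering to a non-irritant patch is not identified, however many visits are scheduled.

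\section{The vaccine trial revisited}\label{sec:vaccine}

In the vaccine trial with long follow-up, let $D_A$ indicate a fatal adverse reaction, with $A_D$ as its only parent. Let $D_I$ indicate death from infection or any other cause. An unmeasured $U$ affects $D_I$ and $Y$, and death is assessed once.

Suppose first that $A_Y$ affects $D_I$ and $Y$, and that there are no covariates. Condition (I) holds, but the core $\{D_A,D_I\}$ violates (II). By Lemma \ref{lem:Q}, $\Psi_{a',a}(y)=\pi_{a'}g_a(y)$, where $\pi_{a'}$ is the probability of avoiding $D_A$ and $\sigma_a=\sum_yg_a(y)$ is the probability of avoiding $D_I$. The factor $\pi_{a'}$ cancels on conditioning, so survivors of the modified vaccine have the same outcome distribution as survivors of the original one. Survival itself is not identified. The values $(1,0.9,0.8,0.8)$ and $(1,0.8,0.8,0.9)$ of $(\pi_0,\pi_1,\sigma_0,\sigma_1)$ both give survival $0.8$ under placebo and $0.72$ under the vaccine. They give $0.8$ and $0.9$, respectively, under the modified vaccine.

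\begin{figure}[!ht]
\centering
\begin{tikzpicture}[>={Stealth},thick,every node/.style={draw,ellipse}]
\node (AY) at (0,0) {$A_Y$};
\node (L1) at (2,0) {$L_1$};
\node (L2) at (4,0) {$L_2$};
\node[dashed] (DI) at (6,0) {$D_I$};
\node (Y) at (8,0) {$Y$};
\node[dashed] (U) at (6,1.7) {$U$};
\node (AD) at (0,1.7) {$A_D$};
\node[dashed] (DA) at (2,1.7) {$D_A$};
\path[->] (AD) edge (DA) (AY) edge (L1) (L1) edge (L2) (L2) edge (DI)
 (U) edge (L1) (U) edge (DI) (U) edge (Y)
 (L2) edge[bend right=25] (Y) (AY) edge[bend right=28] (Y);
\end{tikzpicture}
\caption{A vaccine trial in which both components affect death, $D=\max(D_A,D_I)$. Dashed vertices are not recorded. Arrows out of the two mechanisms are omitted.}
\label{fig:vaccine}
\end{figure}

Next suppose that protection operates through an early immune response $L_1$ and a downstream marker $L_2$, as in Figure \ref{fig:vaccine}. Both are measured before any deaths occur, and $U$ affects $L_1$ but not $L_2$ directly. The districts of $H$ are $\{D_A\}$, $\{L_2\}$ and $\{L_1,D_I,Y\}$, so (I) holds. We can delete $Y$, then the district $\{L_2\}$, and then $L_1$. The core $\{D_A,D_I\}$ has parents $A_D$ and $L_2$, so (II) holds too. Lemma \ref{lem:reduce} gives
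\[
q^a[K](l_2)=\sum_{l_1}\Pr(D=0\mid L_1=l_1,L_2=l_2,A=a)\Pr(L_1=l_1\mid A=a),
\]
an adjustment of the kind used in the front-door formula \cite{pearl}. This equals $\pi_a$ times a function of $l_2$ alone. Therefore \eqref{eq:main} reduces, for any value $l_2$, to
\[
\Psi_{0,1}(y)=\frac{q^0[K](l_2)}{q^1[K](l_2)}\,\Pr(D=0,Y=y\mid A=1).
\]

Identification holds here although the risk of death given $(L_1,L_2)$ generally depends on both components, contrary to the dismissible component conditions of \cite{conditional}. It depends on the independence of the mechanisms: with death drawn as a single vertex, the district $\{L_1,D,Y\}$ would violate (I). It also depends on the design. If $L_2$ were unmeasured, or assayed only in survivors, then $L_1$ would remain in the core and (II) would fail.

\section{Conclusion}

Independent mechanisms identify conditional separable effects exactly when condition (I) holds. When both treatment components affect the event, the core determines whether the joint distribution of event and outcome can be identified without knowing the causes of the events. Both conditions can be checked while a trial is being planned, and so can inform what it should record.

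Our results leave three questions open. Without Assumption \ref{ass:persist}, conditions (I) and (II) are sufficient for identifying $\Psi_{a',a}$, but event times can make (II) unnecessary. When (II) fails, the outcome distribution among survivors may still be identified, as in Section \ref{sec:vaccine}, and we have not characterized when. Finally, the models in Proposition \ref{prop:main}(c) give the measured variables of the core all integer values, and we do not know whether finite ranges always suffice.

\appendix

\section{Proofs of the identification formulas}\label{app:pos}

\begin{proof}[Proof of Lemma \ref{lem:Q}]
Let $U(C)$ be the set of vertices in $U$ with a hidden path to $C$. A vertex of $U\setminus U(C)$ has no $\cG$-child in $C\cup U(C)$. Summing these vertices out of \eqref{eq:Q}, descendants first, gives
\begin{equation}\label{eq:local}
Q[C]=\sum_{u_{U(C)}}\ \prod_{z\in C\cup U(C)}k_z .
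\end{equation}
All terms are nonnegative, so the order of summation is immaterial.

(i) A measured variable or treatment component that is a $\cG$-parent of a vertex in $C\cup U(C)$ has a hidden path to $C$. It is therefore a parent of $C$ in $G$.

(ii) The sets $U(C')$ and $U(C'')$ are disjoint and have union $U(C)$. The factors indexed by $C'\cup U(C')$ involve no members of $U$ outside $U(C')$, and likewise for $C''$. Hence \eqref{eq:local} splits into a product.

(iii) The variable $x$ has no $\cG$-child in $C\cup U(C)$. Its value appears in \eqref{eq:local} only in $k_x$, which sums to one.

(iv) The set $C\cup U(C)\cup\{A_D,A_Y\}$ contains all its $\cG$-parents. The marginal distribution of $C\cup U(C)$ is thus the product in \eqref{eq:local}.
\end{proof}

Part (iv) applies to each $W_t$ by the ordering \eqref{eq:order}. It also applies to $H$. Indeed, a directed path in $\cG$ from a measured variable to $M\cup\{Y\}$, stopped at its first vertex in that set, projects to a directed path in $G$. For the same reason, a measured variable or component is an ancestor of a mechanism in $\cG$ exactly when it is an ancestor of a mechanism in $G$.

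\begin{proof}[Proof of Lemma \ref{lem:reduce}]
Suppose $K\subseteq C$. A measured variable in $K$ has a child in $C$, so (D1) cannot delete it. A district of $C$ that meets $K$ contains a district of $K$, and hence a vertex outside $L$, so (D2) cannot delete it. Thus every set in the sequence contains $K$. The last set is irreducible, and so equals $K$.

If $H\subsetneq C$, the last vertex of $C\setminus H$ in \eqref{eq:order} is measured. It has no child in $C\setminus H$, because it is last, and none in $H$, because it is not in $H$. Repeated use of (D1) therefore leads from $W$ to $H$.

The expressions for $q_t^a[W]$ follow from Lemma \ref{lem:Q}(iv). Since every $k_z\le1$, we have $Q[C](v;a,a)\ge Q[W](v;a,a)>0$ for all $C\subseteq W$. The rule for (D1) is Lemma \ref{lem:Q}(iii), applied to $C\cap W_t$.

For (D2), evaluate all factors at $(a,a)$, and let $L_s\in S$. As the last vertex of $W_s$, it has no child in $C\cap W_s$. There is no bidirected edge between $S$ and $C\setminus S$. Moreover, $(S\cap W_s)\setminus\{L_s\}=S\cap W_{s-1}$, because $S\subseteq L$. Parts (iii) and (ii) of Lemma \ref{lem:Q} give
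\[
\frac{q_s^a[C]}{\sum_{l_s}q_s^a[C]}
=\frac{Q[C\cap W_s]}{Q[(C\cap W_s)\setminus\{L_s\}]}
=\frac{Q[S\cap W_s]}{Q[S\cap W_{s-1}]}.
\]
Since $Q[\emptyset]=1$, the product of these ratios over $L_s\in S\cap W_t$ is $Q[S\cap W_t]$. Finally, $q_t^a[C]=Q[S\cap W_t]\,q_t^a[C\setminus S]$ by Lemma \ref{lem:Q}(ii), which proves \eqref{eq:divide}.
\end{proof}

Both remaining proofs use the following consequence of Lemma \ref{lem:Q}(i). If $C$ does not have both components as parents, then
\begin{equation}\label{eq:diag}
Q[C'](v;a',a)=Q[C'](v;\alpha(C),\alpha(C))\qquad\text{for every }C'\subseteq C .
\end{equation}

\begin{proof}[Proof of Proposition \ref{prop:main}(a)]
Every district of a subset of $H$ lies within a district of $H$. By (I), \eqref{eq:diag} and Lemma \ref{lem:Q}(ii), $Q[C](v;a',a)$ is therefore a product of positive factors for every $C\subseteq H$. At $(a',a)$, and in both observed arms, Lemma \ref{lem:Q}(ii) gives
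\[
\frac{Q[C_{i-1}]}{Q[C_i]}
=\frac{Q[S_i]\,Q[C_{i-1}\setminus S_i]}{Q[S_i\cap C_i]\,Q[C_{i-1}\setminus S_i]}
=\frac{Q[S_i]}{Q[S_i\cap C_i]}.
\]
By (I) and \eqref{eq:diag}, this ratio has the same value at $(a',a)$ as in arm $\alpha(S_i)$. By (II) and \eqref{eq:diag}, $Q[K](\,\cdot\,;a',a)=q^{\alpha(K)}[K]$. The summand in \eqref{eq:main} thus telescopes to $Q[H](\,\cdot\,;a',a)$. Its sum is $\Psi_{a',a}(y)$ by Lemma \ref{lem:Q}(iv), and each of its factors is identified by Lemma \ref{lem:reduce}.
\end{proof}

\begin{proof}[Proof of sufficiency in Proposition \ref{prop:cse}]
For $0\le i\le n$, let $P_i=M\cup B\cup\{X_1,\dots,X_i\}$. A measured $\cG$-ancestor of $P_i$ lies in $H$, and is either in $B$ or precedes some $X_j$ with $j\le i$. Hence $P_i$ contains its $\cG$-ancestors in $W$. Fix $b$ and $\bar x_n$, and put $p_i(c',c)=Q[P_i](v;c',c)$. By Lemma \ref{lem:Q}(iv), this is the probability of $\{D=0,B=b,\bar X_i=\bar x_i\}$ under the intervention $(c',c)$. By Assumption \ref{ass:iso}, $A_Y$ is not a parent of $P_0$, so
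\begin{equation}\label{eq:start}
p_0(a',a)=p_0(a',a')=\Pr(D=0,B=b\mid A=a').
\end{equation}

For $i\ge1$, let $J$ be the intersection of $P_i$ with the district of $H$ containing $X_i$. Lemma \ref{lem:Q}(ii) gives
\[
p_i=Q[J]\,Q[P_i\setminus J],\qquad p_{i-1}=Q[J\setminus\{X_i\}]\,Q[P_i\setminus J].
\]
By (I) and \eqref{eq:diag}, the first factor in each product is the same at $(a',a)$ and at $(\alpha_i,\alpha_i)$. Consequently,
\begin{equation}\label{eq:cross}
p_i(a',a)\,p_{i-1}(\alpha_i,\alpha_i)=p_{i-1}(a',a)\,p_i(\alpha_i,\alpha_i).
\end{equation}

We claim that, for $i\le n-1$, $p_i(a',a)>0$ implies $p_i(0,0)>0$ and $p_i(1,1)>0$. For $i=0$ this follows from \eqref{eq:start} and Assumption \ref{ass:overlap}. For $i\ge1$, $p_i(a',a)>0$ implies $p_{i-1}(a',a)>0$, so the left side of \eqref{eq:cross} is positive by induction. Then $p_i(\alpha_i,\alpha_i)>0$, and Assumption \ref{ass:overlap} gives positivity in the other arm.

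It follows that, for each $1\le i\le n$, either $p_{i-1}(a',a)=p_i(a',a)=0$, or
\[
p_i(a',a)=p_{i-1}(a',a)\Pr(X_i=x_i\mid B=b,\bar X_{i-1}=\bar x_{i-1},D=0,A=\alpha_i)
\]
with a conditioning event of positive probability. Summing \eqref{eq:start} over $b$ gives $\Pr(D^{a_D=a'}=0)=\Pr(D=0\mid A=a')$. Iterating the last display, dividing by this probability and summing over $(b,\bar x_{n-1})$ proves \eqref{eq:cse}.
\end{proof}

\section{Proofs of necessity}\label{app:neg}

We specify each counterexample by structural equations on $G$. Each $w\in W$ is a function of its parents, of a private error, and of errors attached to the bidirected edges at $w$. All errors are discrete and mutually independent.

Such a system can be realized on $\cG$. Assign the error of each bidirected edge to a vertex of $U$ with hidden paths to both ends. Let each vertex of $U$ take as its value the list of its parents' values and its assigned errors. Every $w$ can then read its inputs from its $\cG$-parents. The result is a structural equation model with independent errors, and hence an FFRCISTG model. Setting $A_D=A_Y=A$ defines the two-arm trial, so Assumptions \ref{ass:model} and \ref{ass:decomp} hold.

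\begin{proof}[Proof of Proposition \ref{prop:main}(b)]
Let $S$ be a district of $H$ containing a child $w_D$ of $A_D$ and a child $w_Y$ of $A_Y$, possibly equal. For each measured $x\in H\setminus\{Y\}$, choose a child $\ch(x)\in H$. Give each bidirected edge $e$ within $S$ a uniform sign $\xi_e\in\{-1,1\}$, and each $w\in H$ a sign $\eta_w$ with mean $1/2$. For $\theta\in\{0,1\}$, define model $\theta$ by
\[
\rho_w=(-1)^{\theta(A_D\one\{w=w_D\}+A_Y\one\{w=w_Y\})}\,\eta_w\prod_{e\ni w}\xi_e,
\qquad
Z_w=\rho_w\prod_{x:\,\ch(x)=w}Z_x ,
\]
where $e$ ranges over the bidirected edges within $S$. The variable $w\in H$ takes the value $(1-Z_w)/2$. Variables in $W\setminus H$ are independent fair coins. The map from $(\rho_w)$ to $(Z_w)$ is a bijection, and the errors $\eta_w$ give every sign pattern positive probability. Thus Assumption \ref{ass:pos} holds.

Fix the values of the components, and put $\tau=(-1)^{\theta(A_D+A_Y)}$. For $J\subseteq H$,
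\begin{equation}\label{eq:moments}
\E\prod_{w\in J}\rho_w=
\begin{cases}
2^{-|J|}&\text{if }J\cap S=\emptyset,\\
2^{-|J|}\tau&\text{if }S\subseteq J,\\
0&\text{otherwise.}
\end{cases}
\end{equation}
In the second case each $\xi_e$ appears twice. In the third, some $\xi_e$ appears exactly once, because $S$ is connected. These moments determine the distribution of $(\rho_w)$. In both observed arms $\tau=1$, so the two models give the same distribution of $(A,V,M)$.

Starting from any $w\in H$ and repeatedly applying $\ch$ ends at a unique vertex of $M\cup\{Y\}$. For $N\subseteq M\cup\{Y\}$, let $J(N)$ be the set of vertices whose chain ends in $N$. Then $\prod_{w\in N}Z_w=\prod_{w\in J(N)}\rho_w$, and
\[
\Pr(D=0,Y=0)=\E\prod_{w\in M\cup\{Y\}}\frac{1+Z_w}{2}
=2^{-|M|-1}\sum_{N\subseteq M\cup\{Y\}}\E\prod_{w\in J(N)}\rho_w .
\]
By \eqref{eq:moments}, this equals $\kappa_0+\kappa_1\tau$, with constants that depend neither on $\theta$ nor on the components. All contributions to $\kappa_1$ are nonnegative, and $N=M\cup\{Y\}$ contributes a positive amount because then $J(N)=H$. When $a'\ne a$, we have $\tau=1$ in model $0$ and $\tau=-1$ in model $1$. The models therefore disagree on $\Psi_{a',a}(0)$.
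\end{proof}

\begin{proof}[Proof of necessity in Proposition \ref{prop:cse}]
Use the two models just constructed. They satisfy Assumption \ref{ass:pos}, and hence Assumption \ref{ass:overlap}. Under Assumption \ref{ass:iso}, both $\Pr(D^{a_D=a'}=0)$ and $\E(Y^{a',a'}\mid D^{a_D=a'}=0)$ are determined by arm $a'$, so the models agree on them. They disagree on $\Psi_{a',1-a'}(0)$. As $Y$ is binary, they disagree on $\E(Y^{a',1-a'}\mid D^{a_D=a'}=0)$, and so on $CSE(a')$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:main}(c)]
\emph{Step 1: the subgraph.}
Let $M^\circ$ be the set of mechanisms outside $M_{T+1}$ that have no $\cG$-parent in $U$. Put $K'=K\setminus M^\circ$ and $F=K'\setminus W_T$. If the event is assessed once, then $K'=K$ and $F=K\setminus L$.

A member of $M^\circ$ has no bidirected edges. By Assumption \ref{ass:persist}, each of its parents in $G$ is also a parent of a mechanism in $M_{T+1}\subseteq K'$. Therefore each measured $x\in K'$ has a child $\ch(x)\in K'$. Since (II) fails, $A_D$ and $A_Y$ likewise have children $w_D$ and $w_Y$ in $K'$.

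Every district of $K'$ meets $F$. To see this, note that it is a district of $K$, and so contains a vertex outside $L$. If this vertex is not in $F$, it is a mechanism outside $M_{T+1}$ with a $\cG$-parent in $U$. Under either alternative of Assumption \ref{ass:persist}, it is then joined by a bidirected edge to a member of $M_{T+1}\subseteq F$.

\emph{Step 2: the two models.}
Orient each bidirected edge within $K'$ arbitrarily. Attach to it an error $\xi_e$ with a fixed distribution that gives positive probability to every integer. For $w\in K'$, let $\Delta_w$ be the sum of the $\xi_e$ over the edges oriented into $w$, minus their sum over the edges oriented out of $w$. Give each $w\in F$ a private integer error $\varepsilon_w$, and put $\varepsilon_w=0$ for $w\in K'\setminus F$. In the order \eqref{eq:order}, define
\begin{equation}\label{eq:sem}
Z_w=\sum_{x:\,\ch(x)=w}Z_x+\Delta_w+\varepsilon_w+A_D\one\{w=w_D\}-A_Y\one\{w=w_Y\},\qquad w\in K'.
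\end{equation}
A measured $x\in K'$ takes the value $Z_x$. A mechanism $m\in K'$ takes the value $\one\{Z_m\ne0\}$. All variables in $W\setminus K'$, including $Y$, are independent fair coins.

The two models, labeled $+$ and $-$, differ only in the distribution of the errors $\varepsilon_w$ for $w\in F$. For a fixed $\lambda>0$, set
\[
\Pr\nolimits_\pm(\varepsilon_w=j)=\frac{2^{-j^2}\lambda^{\pm j}}{\sum_{i\in\mathbb Z}2^{-i^2}\lambda^{i}},\qquad j\in\mathbb Z .
\]
The denominator is finite, and the substitution $i\mapsto-i$ shows that it normalizes both distributions. Every configuration of all the errors therefore has probabilities in models $+$ and $-$ whose ratio is
\begin{equation}\label{eq:lr}
\lambda^{2\sum_{w\in F}\varepsilon_w}.
\end{equation}

\emph{Step 3: positivity.}
Fix the components and a value $v$. By \eqref{eq:sem}, requiring $Z_x=v_x$ for measured $x\in K'$ and $Z_m=0$ for mechanisms $m\in K'$ amounts to prescribing an integer value of $\Delta_w+\varepsilon_w$ at every $w\in K'$. In each district of $K'$, choose a spanning tree of bidirected edges rooted at a vertex of $F$. Set to zero the errors of the edges outside the trees, and the private errors of the vertices other than the roots. Working from the leaves towards the root, meet the requirement at each non-root vertex by choosing the error of its edge towards the root. Meet the requirement at the root by choosing its private error. This configuration has positive probability, as does any value of the coins. Assumption \ref{ass:pos} thus holds in both models.

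\emph{Step 4: survival fixes the sum of the private errors.}
Add \eqref{eq:sem} over $w\in K'$. Each measured $Z_x$ appears once on each side, and each $\xi_e$ appears once with each sign. What remains is
\[
\sum_{m\in M\cap K'}Z_m=\sum_{w\in F}\varepsilon_w+A_D-A_Y .
\]
On the event $D=0$ the left side is zero, so $\sum_{w\in F}\varepsilon_w=A_Y-A_D$. The variables are the same functions of the errors in both models. Hence \eqref{eq:lr} gives, for every $v$ and every $(c',c)\in\{0,1\}^2$,
\begin{equation}\label{eq:ratio}
\Pr\nolimits_+(D^{c',c}=0,V^{c',c}=v)=\lambda^{2(c-c')}\,\Pr\nolimits_-(D^{c',c}=0,V^{c',c}=v).
\end{equation}

\emph{Step 5: the recorded data agree.}
Taking $c=c'$ in \eqref{eq:ratio} shows that $\Pr(D=0,V=v\mid A=c)$ is the same in both models. The variables in $W_T$ precede $F$, so they do not depend on the errors $\varepsilon_w$. Their joint distribution in each arm is therefore also the same. This accounts for the records of survivors and of participants with an event in the first $T$ intervals. The remaining records have probabilities
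\begin{multline*}
\Pr(D_T=0,L=l,D=1\mid A=c)\\
=\Pr(D_T=0,L=l\mid A=c)-\Pr(D=0,L=l\mid A=c),
\end{multline*}
with $D_0=0$, and these agree as well.

Finally, sum \eqref{eq:ratio} over $v$ at $(c',c)=(a',a)$. The two values of $\Pr(D^{a',a}=0)$ are positive by Step 3, and their ratio is $\lambda^{2(a-a')}$. Since $a\ne a'$, we can choose $\lambda$ to make this ratio equal to $\gamma$.
\end{proof}

\end{document}
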